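# Optimal rates for ranking experts who choose their own questions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We rank $n$ experts from noisy answers to $d$ questions, when the matrix of expected scores is isotonic up to an unknown permutation of its rows. The known optimal rate assumes that all entries are sampled with the same intensity $\lambda$. We let the intensities be unknown numbers in $[\lambda,(1+\gamma)\lambda]$, which may depend on the matrix. For all $n$, $d$, $\lambda\in[1/d,1]$ and bounded $\gamma$, we determine the minimax risk up to logarithms, and we attain it in polynomial time without knowing $\gamma$. Although the statistician receives more data, ranking becomes polynomially harder when questions are numerous, and two new regimes appear. The rate for reconstructing the matrix does not change. The procedure rests on a recursive construction of reference groups whose homogeneity is certified from the data.

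## 1 Introduction

In crowdsourcing and in educational testing, the performance of expert $i$ on question $k$ is described by a number $M_{ik}\in[0,1]$. The isotonic model [3] assumes only that, of any two experts, one is at least as good as the other on every question. Pilliat, Carpentier and Verzelen [11] found the optimal rate for ranking the experts in this model, and attained it in polynomial time.

Their rate can be far smaller than the cost of estimating $M$. For large $d$, it is even smaller than the cost of estimating one difficulty parameter per question. This is possible because entries are sampled uniformly: all experts face equally difficult questions on average, so difficulties need not be learned.

In practice, experts often select their tasks. If strong experts slightly favor hard questions, ability is confounded with difficulty. We ask how much of the advantage of ranking over reconstruction survives such a selection.

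### 1.1 Problem formulation

Let $\mathbb C_{\rm iso}$ be the set of matrices in $[0,1]^{n\times d}$ with nondecreasing columns, where $n\ge2$. Write $(M_{\pi^{-1}})_{ik}=M_{\pi^{-1}(i),k}$. We assume that $M_{\pi^{*-1}}\in\mathbb C_{\rm iso}$ for an unknown permutation $\pi^*$.

Independently for each $(i,k)$, we receive a Poisson$(\lambda_{ik})$ number of observations $M_{ik}+\varepsilon$. The noise variables are independent, centered and 1-subGaussian, with a law that may depend on $(i,k)$. The intensities are unknown and satisfy
$$\lambda\le\lambda_{ik}\le(1+\gamma)\lambda .\tag{1}$$
They may depend arbitrarily on $M$. Throughout, $\lambda\in[1/d,1]$ is known and $0\le\gamma\le\bar\gamma$, where $\bar\gamma$ is any known constant. The *selection strength* $\gamma$ is analogous to a sensitivity parameter in observational studies [14].

The minimax risk is
$$\mathcal R^*_{\rm perm}(n,d,\lambda,\gamma)=\inf_{\hat\pi}\ \sup\ \mathbb E\|M_{\hat\pi^{-1}}-M_{\pi^{*-1}}\|_F^2 ,$$
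where the supremum is over $\pi^*$, $M$, the noise laws and the intensities (1). We define $\mathcal R^*_{\rm reco}$ in the same way for the loss $\|\hat M-M\|_F^2$.

### 1.2 Past results and our contributions

Set $h_*=1\wedge(n\lambda)^{-1/3}$. For $\gamma=0$, the rates for ranking and reconstruction are, up to logarithms,
$$\rho_{\rm perm}=\frac n\lambda+h_*n\sqrt{\frac d\lambda},\qquad \rho_{\rm reco}=\frac n\lambda+h_*^2nd ;$$
see [11] and the survey [1]. We prove that, under (1), the ranking rate is $\rho_{\rm perm}+\rho_{\rm sel}$, where
$$\rho_{\rm sel}=h_*\min\Big\{\gamma nd,\ \ \gamma^{1/3}\Big(\frac{nd}{\lambda}\Big)^{2/3},\ \ \frac{n\sqrt d}{\lambda}\Big\}.\tag{2}$$
A single polynomial-time estimator attains this rate for all $\gamma\in[0,\bar\gamma]$. Table 1 displays the four regimes.

| Number of questions | Uniform sampling [11] | Sampling (1) |
|---|---|---|
| $d\le n^{2/3}\lambda^{-1/3}$ | $n/\lambda$ | $n/\lambda$ |
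| $n^{2/3}\lambda^{-1/3}\le d\le n^2\lambda/\gamma^2$ | $n^{2/3}d^{1/2}\lambda^{-5/6}$ | $n^{2/3}d^{1/2}\lambda^{-5/6}$ |
| $n^2\lambda/\gamma^2\le d\le n^2/(\gamma\lambda)^2$ | $n^{2/3}d^{1/2}\lambda^{-5/6}$ | $\gamma^{1/3}n^{1/3}d^{2/3}\lambda^{-1}$ |
| $n^2/(\gamma\lambda)^2\le d$ | $n^{2/3}d^{1/2}\lambda^{-5/6}$ | $n^{2/3}d^{1/2}\lambda^{-4/3}$ |

*Table 1. Minimax ranking risk up to logarithms, for $\lambda\in[1/(n\wedge d),1]$ and $0<\gamma\le1$.*

Here are three consequences for a fixed $\gamma>0$, however small.

- Suppose each question is answered a constant number of times on average, so that $\lambda\asymp1/n$, and let $n\le d\le n^4$. The risk per entry rises from $(n/d)^{1/2}$ to $(n/d)^{1/3}$.
- For $d\ge n$, a nontrivial ranking requires about $\sqrt{nd}$ observations, instead of about $n$.
- For $d\le n$, selection costs at most logarithmic factors.

If the $\lambda_{ik}$ were known, thinning would restore uniform sampling. The whole loss therefore comes from not knowing how the questions were chosen.

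### 1.3 Other models and connection to the literature

The bi-isotonic and strongly stochastically transitive (SST) models are submodels of ours. The fast polynomial-time rates for these models in [6, 7, 10, 11] assume uniform sampling. Our theorem extends the ranking guarantee $n^{7/6}\lambda^{-5/6}$ of [11], for $n=d$, to all designs (1). On arbitrary fixed comparison graphs, consistent SST estimation can be impossible [9].

Condition (1) describes a mild semi-random adversary, who adds a fraction at most $\gamma$ of honest observations to a uniform sample. In noisy low-rank matrix completion, such bounded non-uniformity changes only constants [4]. Stronger adversaries have been handled for matrix completion [2] and for the Bradley–Terry model [5, 16, 17]. In community detection, an apparently helpful adversary can shift the recovery threshold [8]. Here it changes the exponents of the minimax risk. We are not aware of earlier rates for the isotonic model with unknown intensities.

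### 1.4 Overview of our techniques

As in the Rasch model [12], we remove difficulties by contrasting answers to the same question. Under (1), the expected contrast between two experts has the right sign, but it is multiplied by an unknown factor. Comparing an expert with a reference group thus creates a bias of order $\gamma$ times the spread of the group. A small group has a small spread, but shares few questions with the expert. This trade-off produces $\rho_{\rm sel}$. Our main step constructs nearly optimal reference groups and certifies their spread, without requiring $\gamma$ to be small.

From [10, 11] we take the accumulation of certified comparisons, the screening of questions through neighboring experts, a truncated spectral step, and tuning by acyclicity. The analysis in [11] uses comparison statistics that are additive along chains of experts, and ours are not. We instead index the local problems by pairs of experts. The resulting proof is self-contained, and it includes the case $\gamma=0$.

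For the lower bound, we perturb scores and intensities together, so that information comes only from repeated answers to a question within a small block of experts. Robins et al. [13] use a similar first-order cancellation in semiparametric estimation.

### 1.5 Notation

Let $\ell=\log(2nd)$. Constants $c,C>0$ depend only on $\bar\gamma$. We write $x\asymp y$ for equality up to constants, and $x\lesssim y$ for $x\le C\ell^{C'}y$ with $C'$ universal. For a vector $x$, set $\operatorname{osc}_Sx=\max_Sx-\min_Sx$. For $P\subset[n]$ and $Q\subset[d]$, let
$$V(P,Q)=\sum_{k\in Q}\min_{\mu\in\mathbb R}\sum_{i\in P}(M_{ik}-\mu)^2 .$$
This quantity is nondecreasing in $P$ and in $Q$.

Let $\mathcal H=\{1,\frac12,\frac14,\dots\}\cap[h_*,1]$, $h_0=\min\mathcal H$ and $\theta_h=(h_*/h)^{3/2}$. We write $\rho_1,\rho_2,\rho_3$ for the three terms of (2), each including the factor $h_*$. For $\gamma>0$, the number $W_h=\big(\theta_hn/(\gamma\lambda\sqrt d)\big)^{2/3}=W_1/h$ satisfies
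$$h\gamma dW_h=\frac{h\theta_hn\sqrt d}{\lambda\sqrt{W_h}}=\rho_2 .\tag{3}$$

## 2 Results

### 2.1 Minimax lower bound

**Theorem 2.1.** *For all $n\ge2$, $d\ge1$, $\lambda\in[1/d,1]$ and $\gamma\in[0,\bar\gamma]$,*
$$\mathcal R^*_{\rm perm}(n,d,\lambda,\gamma)\ge c\,(\rho_{\rm perm}+\rho_{\rm sel}).$$

The bound $\mathcal R^*_{\rm perm}(n,d,\lambda,0)\ge c\rho_{\rm perm}$ is Theorem 2.1 of [11]. We prove the bound by $\rho_{\rm sel}$, using standard Gaussian noise.

### 2.2 Optimal permutation estimation

**Theorem 2.2.** *The estimator $\hat\pi$ of Section 3 uses only $\lambda$, $\bar\gamma$ and the data, and it is computable in polynomial time. For every $\gamma\in[0,\bar\gamma]$, every permuted isotonic $M$ and all intensities satisfying (1),*
$$\mathbb E\|M_{\hat\pi^{-1}}-M_{\pi^{*-1}}\|_F^2\lesssim\rho_{\rm perm}+\rho_{\rm sel}.$$

Selection therefore creates no statistical-computational gap. We have not optimized the logarithms or the running time. The constants grow exponentially in a power of $\bar\gamma$, and the rate for unbounded $\gamma$ remains open.

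### 2.3 Optimal reconstruction of the matrix

**Corollary 2.3.** *Under the same assumptions, a polynomial-time estimator satisfies $\mathbb E\|\hat M-M\|_F^2\lesssim\rho_{\rm reco}$.*

This is the optimal rate for $\gamma=0$, so $\mathcal R^*_{\rm reco}$ does not depend on $\gamma$, up to logarithms.

## 3 Description of the RGR procedure

The procedure, called *reference group ranking* (RGR), maintains a relation $\prec$ on the experts. The relation starts empty, only grows, and is closed under transitivity after every step. We first treat $\gamma$ as known and set $K=(1+\gamma)^2$.

### 3.1 Subsampling and contrasts

Assign the observations uniformly at random to $J=\lceil C\ell^5\rceil$ batches, which are then independent. In a given batch, let $O_{ik}$ indicate that entry $(i,k)$ is observed, and let $Y_{ik}$ be its first observation. Put $\nu=1-e^{-\lambda/J}\ge\lambda/(2J)$. By concavity,
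$$\mathbb P(O_{ik}=1)=\nu\alpha_{ik},\qquad \alpha_{ik}\in[1,1+\gamma].$$
Successive steps use fresh batches, and steps run in parallel share them.

Given a nonempty *reference group* $S\subset[n]$ and two fresh batches, define
$$X_{jk}(S)=\frac{O_{jk}}{\nu^2|S|}\sum_{t\in S}O'_{tk}(Y_{jk}-Y'_{tk}),$$
whose expectation is
$$B_{jk}(S)=\frac1{|S|}\sum_{t\in S}\alpha_{jk}\alpha_{tk}(M_{jk}-M_{tk}).$$

For a set $Q$ of questions, write $s_j=\sum_{k\in Q}M_{jk}$ and $f_j(S)=\sum_{k\in Q}B_{jk}(S)$. Since $M_{jk}-M_{tk}$ does not change sign with $k$,
$$f_j(S)=\frac1{|S|}\sum_{t\in S}c_{jt}(s_j-s_t)\quad\text{for some }c_{jt}\in[1,K].\tag{4}$$
Let $\hat f_j(S)$ be $\sum_{k\in Q}X_{jk}(S)$, clipped to $[-K|Q|,K|Q|]$. With $\phi=C\ell^3$, we define the noise levels
$$\Delta_Q(w)=\phi\sqrt{|Q|}\Big(\frac1{\sqrt\nu}+\frac1{\nu\sqrt w}\Big),\qquad\Delta_0=\phi\Big(\sqrt{\frac d\nu}+\frac1\nu\Big).$$

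### 3.2 Sorting on a set of questions

Let $N=\lceil2K\rceil$, and let $L$ be the least integer with $(1-\frac1{2K})^L\le\frac1{24K^2}$.

**Algorithm 1: Sort$(Q)$.** If $Q=\emptyset$, do nothing. Otherwise, in parallel for each $(i,W)\in[n]^2$, set $T=[n]$ and $\bar\Delta=\Delta_Q(W/N^L)$, and repeat the following cycle $\lceil\log_2d\rceil+1$ times.

1. Start from the partition $\{T\}$ and refine it $L$ times. At each refinement, split every part $S$ by cutting the range of $(\hat f_j(S))_{j\in S}$ into $N$ intervals of equal length.
2. Among the final parts of size at least $W/N^L$, choose $S$ minimizing $\hat\omega=\operatorname{osc}_{S\cup\{i\}}\hat f(S)+2\bar\Delta$. Stop if there is no such part.
3. Let $\hat f=\hat f(S)$ and $\tau=(K-1)\hat\omega+2\bar\Delta$. For each $j\in[n]$, declare $i\prec j$ if $\hat f_j-\hat f_i>\tau$, and $j\prec i$ if $\hat f_i-\hat f_j>\tau$.
4. Replace $T$ by $\{j\in[n]:|\hat f_j-\hat f_i|\le2K\hat\omega\}$.

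Step 1 reduces the spread of a group at the expense of its size. Step 4 restores the size.

### 3.3 Choice of the sets of questions

Let $m_h=\lceil\phi/(\nu h^2)\rceil$.

**Algorithm 2: RGR$(\gamma)$.** First compute $g_j=\nu^{-1}\sum_kO_{jk}Y_{jk}$, and declare $i\prec j$ whenever $g_j-g_i>\gamma d+2\Delta_0$. Then run $\lfloor\log_2n\rfloor+1$ *epochs*. Each epoch performs the following steps in parallel for all $(a,b,h)\in[n]^2\times\mathcal H$.

1. **Screening.** If $h=h_0$, set $Q=[d]$. Otherwise fix a linear extension of $\prec$. Let $S^+$ consist of the first $m_h$ elements of $\{j:b\prec j\}$, and $S^-$ of the last $m_h$ elements of $\{j:j\prec a\}$. Let $u_k^\pm$ be the average of the observed answers of $S^\pm$ to question $k$. When there are fewer than $m_h$ candidates, use $u^+_k=1$ or $u_k^-=0$ instead. Set $Q=\{k:u_k^+-u_k^-\ge h/4\}$.
2. **Sorting.** Run Sort$(Q)$.
3. **Spectral rounds.** Repeat the following $\lceil C\ell^3\rceil$ times. Let $P=\{j:j\not\prec a,\ b\not\prec j\}$. If $|P|\ge\phi/\nu$:
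   - Compute three independent copies $X,X',X''$ of $X(P)$, restricted to $P\times Q$.
   - Find a unit vector $\hat v$ maximizing $\hat v^\top XX'^\top\hat v$. Set $v_j=\hat v_j\mathbf 1\{|\hat v_j|\le\sqrt\nu\}$ and $\hat z=v^\top X''$.
   - In parallel for each $r\le|Q|$, run Sort on the $r$ questions with the largest $|\hat z_k|$.

Empty averages are set to $0$, and a run stops if it creates a cycle. The algorithm uses $O(\ell^5)$ batches and polynomially many operations.

### 3.4 The estimator $\hat\pi$

Run RGR$(\gamma')$, on the same batches, for each $\gamma'$ in the grid $\{\bar\gamma2^{-u}:0\le u\le\lceil\log_2(nd)\rceil\}$. Add the resulting relations in decreasing order of $\gamma'$, and stop before the first one that makes the union cyclic. Let $\hat\pi$ be any linear extension of this union.

### 3.5 Toy example

Consider strong and weak experts, and three kinds of questions in proportions $1:\gamma:1$. Each cell below gives the expected score and the sampling intensity.

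| | hard | discriminating | easy |
|---|---|---|---|
| strong | $0,\ (1+\gamma)\lambda$ | $1,\ \lambda$ | $1,\ \lambda$ |
| weak | $0,\ \lambda$ | $0,\ \lambda$ | $1,\ (1+\gamma)\lambda$ |

Both kinds of experts meet scores $0$ and $1$ at the same rates. Their total scores therefore have the same law, although their rows are at squared distance of order $\gamma d$. The lower bound repeats this pattern in many small blocks.

## 4 Concentration inequalities for the contrasts

**Proposition 4.1.** *Fix $A>0$, and take the constant in $\phi$ large enough. For fixed nonempty $S$ and $Q$, each statement below holds with probability at least $1-(2nd)^{-A}$.*

1. *For all $j$, $|\hat f_j(S)-f_j(S)|\le\Delta_Q(|S|)$ and $|g_j-\mathbb Eg_j|\le\Delta_0$.*
2. *If $|S|\ge m_h$, then for every $k$ the average observed answer of $S$ to question $k$ is within $h/16$ of $[\min_{j\in S}M_{jk},\max_{j\in S}M_{jk}]$.*
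3. *Suppose $p=|S|\ge\phi/\nu$. Restrict $X$, $X'$ and $B$ to $S\times Q$, and put $\Psi=(\sqrt{p|Q|}+p)/\nu$. Then*
$$\|XX'^\top-BB^\top\|_{\rm op}\le\phi\big(\sqrt\Psi\,\|B\|_{\rm op}+\Psi\big).$$
*Moreover, for any fixed $v$ with $\|v\|_2\le1$ and $\|v\|_\infty\le\sqrt\nu$, we have $\|v^\top(X-B)\|_\infty\le\phi/\sqrt\nu$.*

## Appendix A. Proof of Theorem 2.2

### A.1 General properties of $\prec$

Assume without loss of generality that $\pi^*=\mathrm{id}$. The procedure computes polynomially many statistics, and the inputs of each depend only on earlier batches. Hence, with probability at least $1-1/(nd)$, the conclusions of Proposition 4.1 hold throughout all runs whose parameter is at least the true selection strength. Since the loss is at most $nd$, it suffices to work on this event.

Consider one such run. Until the last paragraph of this appendix, $\gamma$ denotes its parameter and $\hat\pi$ is any permutation that respects its final relation.

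For a given $Q$, define
$$R_i(W)=\min\big\{R:\#\{j:|s_j-s_i|\le R\}\ge W\big\},\qquad r_i=\min_{W\in[n]}\big[\gamma R_i(W)+\Delta_Q(W)\big].$$
By the triangle inequality, $|r_i-r_j|\le\gamma|s_i-s_j|$.

**Proposition A.1.** *Sort$(Q)$ declares $i\prec j$ only if $s_i<s_j$. It declares a relation between $i$ and $j$ whenever $|s_i-s_j|>C_0r_i$, for a constant $C_0$.*

Since $0\le\mathbb Eg_j-\sum_kM_{jk}\le\gamma d$, the initial declarations are also correct. Thus $i\prec j$ always implies $i<j$.

Write $i\sim j$ if there exist $i'\le i\wedge j$ and $j'\ge i\vee j$ with $i'\not\prec j'$. This relation is reflexive and symmetric, and it shrinks as the run proceeds. If $i\sim j$, then any two experts between $i$ and $j$ are also related. Balls for the graph distance of $\sim$ are therefore intervals.

**Lemma A.2.** *Suppose that Sort$(Q)$ has been run and that $P$ lies in a ball of radius 3 for $\sim$. Then*
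$$\operatorname{osc}_Ps\le C\min_{i\in P}r_i\qquad\text{and}\qquad\operatorname{osc}_Ps\le C\Delta_Q(|P|).$$

### A.2 Reduction to local problems

At the start of an epoch, set $t_1=1$, and let $t_{l+1}$ be the first expert after $t_l$ with $t_{l+1}\not\sim t_l$. This cuts $[n]$ into *cells* $G_l=[t_l,t_{l+1})$, the last of which ends at $n$. Cells with other indices are empty. Any two experts in a cell are related by $\sim$. Moreover,
$$i\in G_l,\quad j\in G_{l'},\quad l'\ge l+2\quad\Longrightarrow\quad i\not\sim j\ \text{ and }\ i\prec j .\tag{5}$$

The *centers* of the epoch are the first, the last and a middle element of each cell. For a center $e\in G_l$, let $I_e=[a,b]$ be its ball of radius 2 for $\sim$ at the **end** of the epoch. Put $p_e=|G_{l-3}\cup\dots\cup G_{l+3}|$. By (5), $I_e\subset G_{l-2}\cup\dots\cup G_{l+2}$. Hence each expert lies in at most 15 of the sets $I_e$, and $\sum_ep_e\le21n$.

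**Lemma A.3.** *At the end of the run, $i\sim\hat\pi(i)$ for all $i$, and*
$$\|M_{\hat\pi^{-1}}-M\|_F^2\le4\sum_{\rm epochs}\ \sum_eV(I_e,[d]).$$

Fix an epoch and $h\in\mathcal H$. For $I_e=[a,b]$, let $Q_e$ be the set screened for $(a,b,h)$. Let $Q_e^*$ be the set of questions with $M_{bk}-M_{ak}\in(h/2,h]$, where this range is replaced by $[0,h_0]$ if $h=h_0$. As $h$ varies, the sets $Q^*_e$ partition $[d]$.

**Lemma A.4.** *We have $Q_e^*\subset Q_e$. If $h>h_0$, then $\sum_e(p_e\wedge m_h)|Q_e|\le Cm_hd/h$.*

**Proposition A.5.** *If $|I_e|\ge\phi/\nu$, then $V(I_e,Q_e)\le C\phi^3\big(\sqrt{p_e|Q_e|}+p_e\big)/\nu$.*

### A.3 Conclusion

Call $e$ *large* if $h>h_0$ and $|I_e|\ge m_h$, and *small* otherwise. Note that $h>h_0$ implies $h_*^3=1/(n\lambda)$.

**Large centers.** By Lemma A.4, $\sum_{e\text{ large}}|Q_e|\le Cd/h$. Proposition A.5 and the Cauchy–Schwarz inequality give
$$\sum_{e\text{ large}}V(I_e,Q_e^*)\lesssim\frac{\sqrt{nd/h}+n}\lambda\le\rho_{\rm perm}.$$

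**Small centers.** We have
$$\sum_{e\text{ small}}|I_e|\sqrt{|Q_e|}\lesssim\theta_hn\sqrt d .\tag{6}$$
For $h=h_0$ this is immediate. For $h>h_0$, Cauchy–Schwarz and Lemma A.4 bound the sum by $C\sqrt{nm_hd/h}$, which gives (6).

For $W\in[n]$, let $D_i(W)$ be the $\ell_1$ distance between rows $(i-W+1)\vee1$ and $(i+W-1)\wedge n$ of $M$. Then $R_i(W)\le D_i(W)$ for every $Q$, and $\sum_iD_i(W)\le2(W-1)d$. Lemma A.2, applied with $Q=Q_e$, gives
$$V(I_e,Q_e^*)\le h|I_e|\operatorname{osc}_{I_e}s\le Ch\sum_{i\in I_e}\big[\gamma D_i(W)+\Delta_{Q_e}(W)\big].$$
Summing, and using (6) and $h\theta_h\le h_*$, we obtain
$$\sum_eV(I_e,Q_e^*)\lesssim\rho_{\rm perm}+\min_{W\in[n]}\Big[h\gamma d(W-1)+\frac{h\theta_hn\sqrt d}{\lambda\sqrt W}\Big].\tag{7}$$

**Choice of $W$.** We sum (7) over the $O(\ell^2)$ pairs of an epoch and a level $h$, and apply Lemma A.3. The loss is then $\lesssim\rho_{\rm perm}+\rho_u$ for each $u\in\{1,2,3\}$, as follows.

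- For $\rho_3$, take $W=1$.
- For $\rho_1$ when $n\lambda>1$, take $W=\lceil1/\lambda\rceil$ and use $\gamma d/\lambda\le\rho_1$.
- For $\rho_1$ when $n\lambda\le1$, use the initial declarations instead. Since $i\sim\hat\pi(i)$, they give $\|M_{i\cdot}-M_{\hat\pi(i)\cdot}\|_1\le2\gamma d+4\Delta_0$. The loss is at most $n$ times this quantity.
- For $\rho_2$, take $W=\lceil W_h\rceil$ and use (3). This choice is allowed unless $W_h>n$ for some $h$. In that case $\rho_2\ge\rho_1$, and the previous bounds suffice.

**Adaptation.** Now let $\gamma$ be the true selection strength, and let $\gamma'$ be the smallest grid point with $\gamma'\ge\gamma$. All runs with parameter at least $\gamma'$ are correct, so the union of their relations is acyclic. The estimator of Section 3.4 therefore respects the run with parameter $\gamma'$. Since $\gamma'\le(2\gamma)\vee\frac{\bar\gamma}{nd}$, we have $\rho_{\rm sel}(\gamma')\le2\rho_{\rm sel}(\gamma)+\bar\gamma$. This proves the theorem. ∎

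## Appendix B. Proofs of the results of Appendix A

### B.1 Proof of Proposition A.1

**Step 1: two consequences of (4).** Let $S\subset S'$ and $\omega=\operatorname{osc}_{S'}s$. For $j,j'\in S'$,
$$\omega-K\big(\omega-(s_j-s_{j'})\big)\le f_j(S)-f_{j'}(S)\le K\omega .\tag{8}$$
To see this, let $s^+$ and $s^-$ be the maximum and minimum of $s$ on $S'$. For $t\in S$,
$$(s^+-s_t)-K(s^+-s_j)\le c_{jt}(s_j-s_t)\le K(s^+-s_t),$$
$$(s_t-s^-)-K(s_{j'}-s^-)\le c_{j't}(s_t-s_{j'})\le K(s_t-s^-).$$
Adding these and averaging over $t$ gives (8). In particular, $\omega\le\operatorname{osc}_{S'}f(S)\le K\omega$.

Next, with $\bar c_j=|S|^{-1}\sum_{t\in S}c_{jt}\in[1,K]$, we have for all $i,j$
$$f_j(S)-f_i(S)=\bar c_j(s_j-s_i)+\frac1{|S|}\sum_{t\in S}(c_{jt}-c_{it})(s_i-s_t).\tag{9}$$

**Step 2: correctness.** Fix $(i,W)$. For a group of size at least $W/N^L$, the error of $\hat f$ is at most $\bar\Delta$. By (8), such a group satisfies
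$$\operatorname{osc}_{S\cup\{i\}}s\le\hat\omega\le K\operatorname{osc}_{S\cup\{i\}}s+4\bar\Delta .\tag{10}$$
By (9) and $\hat\omega\ge2\bar\Delta$, for every $j$,
$$|\hat f_j-\hat f_i-\bar c_j(s_j-s_i)|\le\tau\le K\hat\omega .$$
So all declarations are correct, and one is made whenever $|s_j-s_i|>2\tau$. Writing $\mathcal B(R)=\{j:|s_j-s_i|\le R\}$, we also obtain
$$\mathcal B(\hat\omega)\subset T_{\rm new}\subset\mathcal B(3K\hat\omega).\tag{11}$$

**Step 3: splitting.** Let $|S|\ge W/N^L$ and $\omega=\operatorname{osc}_Ss$. If $j$ and $j'$ fall in the same child of $S$, then
$$f_j(S)-f_{j'}(S)\le\frac{K\omega+2\bar\Delta}N+2\bar\Delta\le\frac\omega2+3\bar\Delta .$$
By (8), $s_j-s_{j'}\le(1-\frac1{2K})\omega+3\bar\Delta/K$. We iterate this along the ancestors of a final part $S$ of size at least $W/N^L$, and get
$$\operatorname{osc}_Ss\le\frac{\operatorname{osc}_Ts}{24K^2}+6\bar\Delta .$$

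**Step 4: contraction.** Put $R=R_i(W)$, and suppose that $T\supset\mathcal B(R)$. Some final part contains at least $W/N^L$ points of $\mathcal B(R)$. By Step 3 and (10), the chosen group therefore satisfies
$$\hat\omega\le\frac{\operatorname{osc}_Ts}{24K}+K(R+10\bar\Delta).$$

Call the cycle *successful* if $\hat\omega\le2K(R+10\bar\Delta)$. If it is not successful, then $R<\hat\omega\le\operatorname{osc}_Ts/(12K)$. By (11), the new set $T$ still contains $\mathcal B(R)$, and its oscillation is at most half the old one.

Initially $\operatorname{osc}_Ts\le d$, while $\hat\omega\ge1$ always. So one of the $\lceil\log_2d\rceil+1$ cycles is successful. Since $K-1\le C\gamma$, that cycle has $2\tau\le C_0[\gamma R_i(W)+\Delta_Q(W)]$. Minimizing over $W$ completes the proof. ∎

### B.2 Proofs of the lemmas

*Proof of Lemma A.2.* Suppose $i\sim j$, with witnesses $i'\not\prec j'$. If both $s_i-s_{i'}$ and $s_{j'}-s_i$ exceeded $C_0r_i$, we would have $i'\prec i\prec j'$, a contradiction. Hence some $t\in\{i',j'\}$ has $|s_t-s_i|\le C_0r_i$, and so $r_t\le(1+\gamma C_0)r_i$. By Proposition A.1,
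$$|s_i-s_j|\le s_{j'}-s_{i'}\le C_0r_t\le Cr_i .$$
This also gives $r_j\le Cr_i$. Iterating along paths of length at most 6, we get $\omega:=\operatorname{osc}_Ps\le C_1r_i$ for every $i\in P$.

Now cut the range of $s$ on $P$ into $N'=\lceil2C_1(1+\bar\gamma)\rceil$ equal intervals. One of them contains $W\ge|P|/N'$ experts of $P$. For such an expert $i$, we have $R_i(W)\le\omega/N'$. Thus $\omega\le\omega/2+C_1\Delta_Q(W)$, which gives the second bound. ∎

*Proof of Lemma A.3.* Suppose $\hat\pi(i)=t>i$. Among the $t$ experts placed first, some $j$ satisfies $j\ge t$. It is placed before $i$, so $i\not\prec j$, and hence $i\sim t$. The case $t<i$ is symmetric.

Next, for every $i$ there is an epoch at whose end $i\sim e$ for a center $e$ of that epoch. Indeed, at the start of an epoch, the interval $\{j:j\sim i\}$ contains the cell of $i$. If it contains no center at the end, it lies in one half of that cell, so its size has been at least halved. This cannot happen $\lfloor\log_2n\rfloor+1$ times.

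For such an epoch and center, both $i$ and $\hat\pi(i)$ belong to $I_e$. If $\bar M$ is the mean row of $I_e$, then
$$\|M_{i\cdot}-M_{\hat\pi(i)\cdot}\|_2^2\le2\|M_{i\cdot}-\bar M\|_2^2+2\|M_{\hat\pi(i)\cdot}-\bar M\|_2^2 .$$
We sum over $i$ and use the injectivity of $\hat\pi$. ∎

*Proof of Lemma A.4.* We may assume $h>h_0$. Write $m=m_h$, and set $M_{0k}=0$ and $M_{n+1,k}=1$. Let $b^+=\max S^+$ and $a^-=\min S^-$, with $b^+=n+1$ or $a^-=0$ when the corresponding set is undefined. By Proposition 4.1(2),
$$M_{bk}-M_{ak}-h/8\le u_k^+-u_k^-\le M_{b^+k}-M_{a^-k}+h/8 .$$
The left inequality gives $Q_e^*\subset Q_e$. The right one gives
$$|Q_e|\le\frac8h\sum_{a^-\le j<b^+}\|M_{j+1,\cdot}-M_{j\cdot}\|_1 .$$
These increments sum to $d$ over $0\le j\le n$. So it suffices to show, for each $j$, that the centers with $a^-\le j<b^+$ satisfy $\sum(p_e\wedge m)\le Cm$.

Let $G_{l_0}$ be the cell containing $j\vee1$, and let $e\in G_l$ be such a center. By (5), the experts of $G_{l+4}\cup\dots\cup G_{l_0-2}$ are declared above $b$, and below every cell of index at least $l_0$. If there were $m$ of them, we would have $b^+<j$. So there are fewer than $m$. Symmetrically, $|G_{l_0+2}\cup\dots\cup G_{l-4}|<m$.

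Apply this to the smallest and the largest such $l$. Apart from at most 17 cells, the cells that contribute to the relevant $p_e$ have total size below $2m$. Each cell contributes to at most 21 centers, and $p_e\wedge m\le\sum_{|l'-l|\le3}(|G_{l'}|\wedge m)$. The sum is thus at most $21\cdot19\,m$. ∎

### B.3 Proof of Proposition A.5

Write $I_e=[a,b]$, $Q=Q_e$ and $q=|Q|$. During the epoch, the set $P=\{j:j\not\prec a,\ b\not\prec j\}$ decreases and contains $I_e$. Each of its other elements is related by $\sim$ to $a$ or $b$. Hence $P$ always lies in the current ball of radius 3 around $e$, and $\phi/\nu\le p:=|P|\le p_e$.

Consider one spectral round. Put $V=V(P,Q)$ and $\Psi=(\sqrt{pq}+p)/\nu$. We claim that if
$$V\ge C_2\phi^3\Psi\tag{12}$$
for a large constant $C_2$, then the set $P'$ after the round satisfies $V(P',Q)\le(1-c/\ell^2)V$. Since $V\le nd$, condition (12) must then fail in one of the $\lceil C\ell^3\rceil$ rounds. As $V(I_e,Q)\le V$, this proves the proposition.

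Let $\delta_k$ be the oscillation of column $k$ on $P$, and let $\sigma_k^2=V(P,\{k\})$. All columns share the same order, so Lemma A.2 gives
$$\sum_{k\in Q}\delta_k=\operatorname{osc}_Ps\le C\phi\sqrt{q/\nu}.\tag{13}$$

**Step 1: $B$ has a large singular value.** We adapt Lemma E.4 of [10] to unknown multipliers. Let $\mu_k$ be the mean of column $k$ on $P$ with weights $\alpha_{tk}$, and let $Z_{jk}=M_{jk}-\mu_k$. Then $B_{jk}$ equals $Z_{jk}$ times a factor in $[1,K]$. Since $\mu_k$ minimizes the weighted sum of squares,
$$|B_{jk}|\le K\delta_k,\qquad\|B_{\cdot k}\|_2\le K^2\sigma_k .\tag{14}$$

We have $\|Z\|_F^2\ge V$. By symmetry, assume that the positive entries of $Z$ contribute at least $V/2$, and number the rows of $P$ from the best expert down. Since $\sum_{r\le p}1/r\le2\ell$, some $r$ satisfies $r\sum_k(Z_{rk})_+^2\ge V/(4\ell)$. Whenever $Z_{rk}>0$, the first $r$ entries of $B_{\cdot k}$ are all at least $Z_{rk}$. Testing $B$ against the normalized indicator of these rows gives
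$$\|B\|^2_{\rm op}\ge V/(4\ell).$$
By (12), $\phi^2\Psi$ is therefore an arbitrarily small fraction of $\|B\|_{\rm op}^2$ when $C_2$ is large.

**Step 2: control of $v$.** Proposition 4.1(3) now gives $\|XX'^\top-BB^\top\|_{\rm op}\le\|B\|_{\rm op}^2/4$. Hence $\|\hat v^\top B\|_2^2\ge\|B\|_{\rm op}^2/2$.

Truncation removes at most $1/\nu$ coordinates. By (13), (14), $\delta_k\le1$ and $p\ge1/\nu$,
$$\|(\hat v-v)^\top B\|_2^2\le\frac{K^2}\nu\sum_k\delta_k\le C\phi\Psi .$$
So $z=v^\top B$ satisfies $\|z\|_2^2\ge\|B\|_{\rm op}^2/4$.

**Step 3: one of the selected sets is informative.** We have $\|\hat z-z\|_\infty\le\zeta:=\phi/\sqrt\nu$. The questions with $|\hat z_k|<2\zeta$ contribute at most
$$3\zeta\sum_k|z_k|\le3\zeta K\sqrt p\sum_k\delta_k\le C\phi^2\Psi$$
to $\|z\|_2^2$. The other questions satisfy $|z_k|/|\hat z_k|\in[\frac12,\frac32]$, so their values $\hat z_k^2$ sum to at least $cV/\ell$.

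Using the harmonic sum again, we find $r$ such that the $r$-th largest value satisfies $|\hat z|_{(r)}\ge2\zeta$ and $r|\hat z|_{(r)}^2\ge cV/\ell^2$. Let $Q'$ be the corresponding top $r$ questions, and put $\beta=|\hat z|_{(r)}/(2K^2)$. By (14),
$$\sigma_k\ge\beta\quad(k\in Q'),\qquad r\beta^2\ge cV/\ell^2 .$$

**Step 4: decrease of $V$.** The round runs Sort$(Q')$. Let $\sigma_k'^2=V(P',\{k\})\le\sigma_k^2$. Lemma A.2, applied to $P'$ and $Q'$, gives
$$\sum_{k\in Q'}\sigma_k'\le C\phi\sqrt{pr/\nu}\le r\beta/2 ,$$
where the last inequality follows from (12). Therefore
$$V-V(P',Q)\ge\beta\sum_{k\in Q'}(\sigma_k-\sigma_k')\ge r\beta^2/2\ge cV/\ell^2 .\qquad∎$$

## Appendix C. Proof of Corollary 2.3

Put $m=\lceil\phi/\nu\rceil$. If $n<m$, then $nd\lesssim\rho_{\rm reco}$, and $\hat M=0$ suffices. Otherwise $n\lambda\ge1$. In that case $\rho_{\rm perm}\le2\rho_{\rm reco}$ and $\rho_{\rm sel}\le C(n+d)/\lambda\le C\rho_{\rm reco}$.

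Cut the ranking $\hat\pi$ into $n'$ consecutive bins with sizes in $[m,2m]$, and take a fresh batch. Outside an event of negligible probability, every bin is observed in every column. For each column, average the observed answers in each bin, compute the isotonic regression of these averages, and clip it to $[0,1]$. Let $\hat M$ assign to each expert the values of its bin.

Write $E_{ik}=M_{ik}-(M_{\pi^{*-1}})_{\hat\pi(i),k}$, and fix $k$. Given $\hat\pi$ and the observed positions, the bin averages have the form $\mu_u+\bar E_u+\xi_u$. Here $\mu$ is nondecreasing with values in $[0,1]$, the $\xi_u$ are independent and 1-subGaussian, and $\|\bar E\|_2^2\le\sum_iO_{ik}E_{ik}^2$.

Suppose first that $\bar E=0$. With high probability, every average of $r$ consecutive $\xi_u$ is at most $C\sqrt{\ell/r}$ in absolute value. Extend $\mu$ by $0$ on the left and $1$ on the right. By the min-max formula for isotonic regression, an error above $t$ at bin $u$ forces $\mu_{u+r}-\mu_{u-r}>t/2$, where $r=\lceil C\ell/t^2\rceil$. This happens for at most $4r/t$ bins. The squared error over the bins is thus at most
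$$\int_0^12t\min(n',C\ell t^{-3})\,dt\lesssim n'^{1/3}.$$

Clipped isotonic regression is 1-Lipschitz, so a general $\bar E$ adds at most $C\|\bar E\|_2^2$. The variation of the sorted column inside the bins contributes at most $2m$ to the error over the experts. Altogether,
$$\mathbb E\|\hat M-M\|_F^2\lesssim dmn'^{1/3}+(1+m\nu)\,\mathbb E\|E\|_F^2\lesssim\rho_{\rm reco},$$
by Theorem 2.2. ∎

## Appendix D. Proof of the minimax lower bound

The risk is nondecreasing in $\gamma$, and it is at least $c\rho_{\rm perm}$ by Theorem 2.1 of [11]. We may therefore assume $0<\gamma\le1$.

**Proposition D.1.** *Let $h\in\mathcal H$, and let $m$ be the largest power of two not exceeding $n\wedge\frac2{\lambda h^2}$. Let $W\in[2,m]$ be a power of two. If $h=1$ or $W=2$, then*
$$\mathcal R^*_{\rm perm}\ge c\,\Phi,\qquad\Phi=h\min\Big\{\gamma dW,\ \frac{\theta_hn\sqrt d}{\lambda\sqrt W}\Big\}.$$

*Proof.* We may assume $\Phi\ge C_3n/\lambda$ for a large constant $C_3$, since otherwise the bound of [11] suffices. Note that $\lambda W\le2$ and $\lambda mh^2\le2$.

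**Step 1: construction of the prior.** Form $n'=\lfloor n/m\rfloor$ consecutive *strips* of $m$ experts. Any remaining experts have rows equal to $1$. Partition the strips into $\lceil n'h\rceil$ families of at most $1/h$ strips, and give each family its own $d'=\lfloor d/\lceil n'h\rceil\rfloor$ columns. A column starts at $0$, rises by $h$ across each strip of its family, and is constant on the other strips.

We have $\lceil n'h\rceil\asymp\theta_h^{-2}$, and our assumption on $\Phi$ gives $d\theta_h^2\ge C_3^2$. Hence
$$d'\asymp d\theta_h^2\asymp\frac{dm}{nh}.\tag{15}$$

Cut each strip into consecutive *blocks* of $W$ experts, and each block into pairs. In each pair, independently, choose one expert uniformly to be strong ($x_i=1$) and the other to be weak ($x_i=0$). Write $\bar x=1-x$.

Independently for each strip and each of its $d'$ columns, we choose where the rise occurs. With probability $1-\eta$, it occurs just after the strip. Otherwise we pick a block uniformly. Relative to its known value before the strip, the column equals $0$ on earlier blocks and $h$ on later blocks. On the chosen block, it has one of three types:

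| type | probability | value | intensity |
|---|---|---|---|
| hard | $1/(2+\gamma)$ | $0$ | $\lambda(1+\gamma x_i)$ |
| discriminating | $\gamma/(2+\gamma)$ | $hx_i$ | $\lambda$ |
| easy | $1/(2+\gamma)$ | $h$ | $\lambda(1+\gamma\bar x_i)$ |

All other intensities equal $\lambda$, and the noise is standard Gaussian. Every draw is permuted isotonic and satisfies (1).

The number of discriminating columns of a block is binomial with mean
$$q=\frac{\eta\gamma d'W}{(2+\gamma)m}.$$
Choose $\eta$ so that $q=c_0\Phi/(nh^2)$. By (15), $\eta\le1/2$ if $c_0$ is small.

**Step 2: effect of swapping one pair.** Let $x'$ be obtained from $x$ by swapping one pair. Consider one of the $d'$ columns of its strip. The observations of this column on the strip form a mixture of Poisson processes of points $(i,y)$.

Let $\mathbb P_0$ be their law when the rise occurs after the strip. Its intensity is $\mu=\lambda\cdot\text{counting}\otimes\mathcal N(0,1)$. If $\Lambda(g)$ denotes the likelihood ratio of the intensity $(1+g)\mu$, then
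$$\mathbb E_0[\Lambda(g)\Lambda(g')]=e^{\langle g,g'\rangle}=\sum_{r\ge0}\frac{\langle g^{\otimes r},g'^{\otimes r}\rangle}{r!},$$
with inner products taken in $L^2(\mu)$ and its tensor powers.

Put $\psi(y)=e^{hy-h^2/2}-1$. Its Gaussian second moment is $e^{h^2}-1\le2h^2$. On the block of the pair, define
$$T_r(x)=(\gamma x)^{\otimes r}+\gamma\,(x\psi)^{\otimes r}+(\psi+\gamma\bar x+\gamma\bar x\psi)^{\otimes r}.$$
The three terms correspond to the three types.

The mixture likelihood ratios $\Lambda_x$ and $\Lambda_{x'}$ differ only through the choice of this block. The later blocks contribute an independent factor whose second moment is at most $e^{2\lambda mh^2}\le e^4$. Therefore
$$\mathbb E_0(\Lambda_x-\Lambda_{x'})^2\le C\Big(\frac{\eta W}m\Big)^2\sum_{r\ge1}\frac{\|T_r(x)-T_r(x')\|^2}{r!}.\tag{16}$$

The term $r=1$ vanishes, because $T_1(x)=\psi+\gamma(1+\psi)$ does not depend on $x$. For $r\ge2$, we claim that
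$$\|T_r(x)-T_r(x')\|\le C^r\gamma h\lambda\sqrt W .\tag{17}$$

*Case $h=1$.* The three functions in $T_r$ have norm at most $C\sqrt{\lambda W}$. The swap changes the first and the third by at most $C\gamma\sqrt\lambda$. It changes the second, which carries the weight $\gamma$, by at most $C\sqrt\lambda$. Telescoping the tensor powers gives the bound $Cr(C\sqrt{\lambda W})^{r-1}\gamma\sqrt\lambda$. Since $\lambda W\le2$, this implies (17).

*Case $W=2$.* Here $x'=\bar x$ on the block. Expand the last tensor power in $T_r(x)$. The sum $(\gamma x)^{\otimes r}+(\gamma\bar x)^{\otimes r}+\psi^{\otimes r}$ is unchanged by the swap. Each of the remaining terms, of which there are at most $3^r$, contains a factor $\gamma$ and a factor $\psi$. Its norm is thus at most $\gamma h(2\sqrt\lambda)^r$, which gives (17).

Both likelihood ratios are at least $1/2$, so (16) bounds the squared Hellinger distance for one column. Given $x$, the pieces indexed by a strip and a column are independent, and only $d'$ of them are affected. By (15)–(17), the squared Hellinger distance between the laws of the whole data is at most
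$$Cd'\Big(\frac{\eta W}m\Big)^2\gamma^2h^2\lambda^2W\le\frac{Cq^2h^2\lambda^2W}{d'}\le Cc_0^2 .$$
Fix $c_0$ so that the total variation distance is at most $1/2$. Under the prior, any estimator then ranks the weak expert of a given pair above the strong one with probability at least $1/4$.

**Step 3: from errors to the loss.** We have $q\ge c_0C_3$. For large $C_3$, Chebyshev's inequality shows that a block has at least $q/2$ discriminating columns with probability at least $7/8$.

Let $A=M_{\pi^{*-1}}$. If $M_{i\cdot}\ge M_{j\cdot}$ and $\hat\pi(i)<\hat\pi(j)$, then $A_{\hat\pi(i)\cdot}\le A_{\hat\pi(j)\cdot}$, and so
$$\|M_{i\cdot}-A_{\hat\pi(i)\cdot}\|_2^2+\|M_{j\cdot}-A_{\hat\pi(j)\cdot}\|_2^2\ge\tfrac12\|M_{i\cdot}-M_{j\cdot}\|_2^2 .$$
There are at least $n/4$ disjoint pairs, and each contributes at least $qh^2/4$ with probability at least $1/8$. The Bayes risk is therefore at least $nqh^2/128=c\Phi$. ∎

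*Proof of Theorem 2.1.* We choose $h$ and $W$ in Proposition D.1, using (3) and $W_h=W_1/h$.

- If $W_1<h_*$, take $h=h_0$ and $W=2$. Then $\Phi\asymp\rho_3$.
- If $h_*\le W_1\le1$, take $h\asymp W_1$ and $W=2$. Then $\Phi\asymp\rho_2$.

In the remaining cases take $h=1$, with the corresponding $m$.

- If $1<W_1\le m$, take $W\asymp W_1$. Then $\Phi\asymp\rho_2$.
- If $W_1>m$ and $n\lambda\le1$, take $W=m\asymp n$. Then $\Phi\asymp\rho_1$.
- If $W_1>m$ and $n\lambda>1$, then $W_1\ge c/\lambda$. By (3), $\rho_2\le C\rho_{\rm perm}$, and the bound of [11] suffices.

In every case $\mathcal R^*_{\rm perm}\ge c\rho_{\rm sel}$. ∎

## Appendix E. Proof of Proposition 4.1

Here constants may also depend on $A$. "With high probability" means with probability at least $1-\eta$, where $\eta$ is a sufficiently large negative power of $2nd$.

**Reduction to bounded answers.** Let $t=\sqrt{2\log(2/\eta)}$. For each noise variable $\varepsilon$, let $F$ be the union of $\{|\varepsilon|>t\}$ and an independent event of probability $\eta$. On $F$, replace $\varepsilon$ by $\mathbb E[\varepsilon\mid F]$. Jensen's inequality and subGaussianity bound this value by $t$ in absolute value. The new variable is centered, and it differs from the old one with probability at most $2\eta$. We may thus assume $|Y_{ik}|\le y:=C\sqrt\ell$.

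**Bernstein's inequality.** Let $Z_k$, $k\le d$, be independent square matrices of size at most $n$. Suppose that $\|\sum\mathbb EZ_kZ_k^\top\|_{\rm op}$ and $\|\sum\mathbb EZ_k^\top Z_k\|_{\rm op}$ are at most $\sigma^2$, and that $\|Z_k\|_{\rm op}\le\beta$. By Theorem 6.1.1 of [15], with high probability,
$$\Big\|\sum_k(Z_k-\mathbb EZ_k)\Big\|_{\rm op}\le C(\sigma\sqrt\ell+\beta\ell).\tag{18}$$
For $\beta\ge1$, this remains true if $\|Z_k\|_{\rm op}\le\beta$ holds only with high probability and $Z_k$ is always bounded by a fixed power of $2nd$. Indeed, truncation at $\beta$ does not increase the second moments, and it changes the total mean by at most $1$.

**Proof of (1).** Put $w=|S|$, $q=|Q|$, $\kappa=\nu^{-1}+\nu^{-2}w^{-1}$ and $N_k=\sum_{t\in S}O'_{tk}$. Then
$$|X_{jk}|\le\frac{2yO_{jk}N_k}{\nu^2w},\qquad\mathbb EX_{jk}^2\le Cy^2\kappa .$$
With high probability $N_k\le C(\nu w+\ell)$, and then $|X_{jk}|\le Cy\ell\kappa$. If $\kappa\le q$, (18) bounds the error of $\hat f_j$ by $C\ell^{5/2}\sqrt{q\kappa}$. If $\kappa>q$, clipping bounds it by $2Kq\le2K\sqrt{q\kappa}$. Both bounds are at most $\Delta_Q(w)$. The bound on $g_j$ is (18) with $\sigma^2=Cy^2d/\nu$ and $\beta=y/\nu$.

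**Proof of (2).** We use the original noise. By Chernoff's bound, with high probability each question has at least $\phi/(2h^2)$ observed answers in $S$. Given their positions, their average is a convex combination of the $M_{jk}$, $j\in S$, plus a subGaussian variable with variance proxy at most $2h^2/\phi$.

**Proof of (3).** For $\|v\|_2\le1$, the variable $v^\top X_{\cdot k}$ is a difference of two products $y\xi\xi'$ with independent factors of the form
$$\xi=\frac1\nu\sum_{j\in S}v_jO_{jk}U_j,\qquad\xi'=\frac1{\nu p}\sum_{t\in S}O'_{tk}U'_t,\qquad|U_j|,|U'_t|\le1 .$$
Each factor is a sum of independent terms, and
$$|\mathbb E\xi|\le C\sqrt p,\qquad\operatorname{Var}\xi\le\frac C\nu,\qquad|\mathbb E\xi'|\le C,\qquad\operatorname{Var}\xi'\le\frac C{\nu p}.$$
Hence $\operatorname{Var}(v^\top X_{\cdot k})\le Cy^2/\nu$.

If also $\|v\|_\infty\le\sqrt\nu$, the scalar Bernstein inequality gives, with high probability, $|\xi-\mathbb E\xi|\le C\ell/\sqrt\nu$ and $|\xi'-\mathbb E\xi'|\le C\sqrt{\ell/(\nu p)}$. This proves the second claim of (3).

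For the first claim, apply (18) to $Z_k=X_{\cdot k}X_{\cdot k}'^\top$, whose means sum to $BB^\top$. The variance bound above gives
$$\sum_{k\in Q}\mathbb EX_{\cdot k}X_{\cdot k}^\top\preceq BB^\top+\frac{Cy^2q}\nu I .$$
Since $\nu p\ge\phi$, we have $\|X_{\cdot k}\|_2^2\le Cy^2p/\nu$, both in expectation and with high probability. We may therefore take
$$\beta=\frac{Cy^2p}\nu,\qquad\sigma^2=\frac{Cy^2p}\nu\Big(\|B\|_{\rm op}^2+\frac{y^2q}\nu\Big),$$
and (18) gives the result. ∎
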